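\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*)}

\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the optimal linear rate of projection methods\\ for several subspaces and convex sets}
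\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a common point of $n$ affine subspaces can be found by projecting onto one subspace at a time. If their Friedrichs number is at most $c\in(0,1)$, the best dimension-free rate per projection, among all deterministic algorithms, is the root $\gamma\in(0,1)$ of
\[(n-1)\,c\,(1+\gamma^n)=2(\gamma+\gamma^2+\cdots+\gamma^{n-1}).\]
The algorithms may have unlimited memory and may choose the order of the projections adaptively. We also find the exact minimax error for every number of projections, and we show that the same rate is optimal for linearly regular convex sets. The optimum is attained by a weighted version of the splitting algorithm of the complete graph, in which the degrees of the nodes are multiplied by $c$. Finally, we compute the exact worst-case rate of the unmodified complete-graph algorithm as a function of $c$.
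\end{abstract}

\section{Introduction}

Let $C_1,\ldots,C_n$, with $n\geq2$, be closed convex subsets of a Euclidean space $\E$ that have a common point. We consider the feasibility problem
\begin{equation}\label{problem}
  \text{Find }x\in C:=C_1\cap\cdots\cap C_n,
\end{equation}
where the sets can only be accessed through their projectors $P_{C_i}$. The model case is that of affine subspaces, for which the speed of a projection method is governed by angles.

For $n=2$ subspaces, the picture is complete. Let $c$ be the cosine of their Friedrichs angle. Alternating projections converge with rate $c^2$ per iteration~\cite{KW}. The Douglas--Rachford algorithm has rate $c$, which relaxation cannot improve~\cite{cosineDR,relaxDR}. Optimally relaxed alternating projections~\cite{FG} and the Chebyshev iteration~\cite{GV} reach
\begin{equation}\label{young}
  \frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}}
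\end{equation}
per pair of projections. Recently, Han et al.~\cite{Han} showed that the exact minimax residual over all deterministic projection methods is the value of a weighted Chebyshev problem. All these results rest on the decomposition of a pair of subspaces into planar blocks, which has no counterpart for three or more subspaces.

For arbitrary $n$, Badea, Grivaux and M\"uller~\cite{BGM} introduced the \emph{Friedrichs number}, which extends the cosine of the Friedrichs angle, and used it to bound the rate of cyclic projections. Feshchenko~\cite{Fesh} studied the best such bound for one cycle, and Reich and Zalas~\cite{RZ} obtained the exact rate of simultaneous projections. For convex sets, the angle condition becomes linear regularity~\cite{BB}, under which restarted fast gradient methods give accelerated rates with non-sharp constants~\cite{NNG}. For the related problem of minimizing a finite sum with proximal oracles, Woodworth and Srebro~\cite{WS} found the order of the deterministic complexity.

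A much larger supply of methods comes from the graph-based framework of Bredies, Chenchene and Naldi~\cite{graph-drs}, which contains the \emph{complete algorithm} (see also~\cite{graph-fb}). Arag\'on-Artacho and L\'opez-Pastor~\cite{source} proved that, for subspaces, the fixed-point map $\mathcal T$ of these methods is the average of the identity and an isometry when the two defining graphs are equal. They deduced that the best relaxation parameter is then $1$, and raised the question of which graphs perform best. The experiments in~\cite{numerical} favor the complete graph for larger $n$, and that work asks for an expression of the rate in terms of the Friedrichs number.

Behind these questions lies a more basic one: what replaces \eqref{young} when $n\geq3$, and which algorithm attains it? We answer it without restricting the competition to graph-based methods. Our contributions are the following:
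\begin{itemize}
  \item We prove that the optimal dimension-free rate per projection, for $n$ affine subspaces with Friedrichs number at most $c$, is the root $\gamma\in(0,1)$ of
  \begin{equation}\label{gamma}
    (n-1)\,c\,(1+\gamma^n)=2(\gamma+\gamma^2+\cdots+\gamma^{n-1}).
  \end{equation}
  In fact, we determine the exact minimax error after any number of projections, over all deterministic methods (Theorem~\ref{main}).
  \item We show that this rate is attained by an explicit modification of the complete algorithm, which keeps the same rate on all convex sets with the same constant of linear regularity (Theorem~\ref{anytime}). Subspaces are therefore the worst case.
  \item We compute the exact worst-case rate of the unmodified complete algorithm on subspaces with trivial intersection, for every $n$ and $c$ (Theorem~\ref{complete}).
\end{itemize}

The paper is structured as follows. Section~\ref{sec:form} encodes the Friedrichs number in an indefinite quadratic form. In Section~\ref{sec:alg} we use this form to design and analyze the algorithm. Section~\ref{sec:lower} contains the matching lower bound and the main result. In Section~\ref{sec:complete} we study the unmodified complete algorithm and compare the rates.

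\section{The Friedrichs number and the shifted Laplacian}\label{sec:form}

Throughout, $d_S$ denotes the distance to a set $S$, the vectors $e_1,\ldots,e_n$ form the standard basis of $\R^n$, and $[t]\in\{1,\ldots,n\}$ is the index congruent to $t$ modulo $n$. We fix $c\in(0,1)$ and set
\[\kappa:=1+(n-1)c\in(1,n).\]

Let $U_1,\ldots,U_n$ be linear subspaces with intersection $U$. Their \emph{Friedrichs number}~\cite[Definition~3.2]{BGM} is the least $c_F\geq0$ such that
\begin{equation}\label{friedrichs}
  \Bigl\|\sum_{i=1}^ny_i\Bigr\|^2\leq\bigl(1+(n-1)c_F\bigr)\sum_{i=1}^n\norm{y_i}^2\quad\text{for all }y_i\in U_i\cap U^\perp.
\end{equation}
The Friedrichs number of intersecting affine subspaces is that of their direction spaces. For convex sets we use the following normalization of linear regularity.

\begin{definition}
The sets $C_1,\ldots,C_n$ in \eqref{problem} are \emph{$c$-regular} if
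\begin{equation}\label{regular}
  \sum_{i=1}^nd_{C_i}(x)^2\geq(n-\kappa)\,d_C(x)^2\quad\text{for all }x\in\E.
\end{equation}
\end{definition}

Since $n-\kappa=(n-1)(1-c)$, every linearly regular family, such as a family of intersecting polyhedra, is $c$-regular for some $c<1$. The next fact is well known (cf.~\cite{BGM,RZ}).

\begin{lemma}\label{equiv}
Intersecting affine subspaces are $c$-regular if and only if $c_F\leq c$.
\end{lemma}

\begin{proof}
After a translation, we may assume that $C_i=U_i$ is linear. The inequality $c_F\leq c$ says that the summation map from $\prod_i(U_i\cap U^\perp)$ to $U^\perp$ has norm at most $\sqrt\kappa$. Its adjoint is $x\mapsto(P_{U_i}x)_i$, so this is equivalent to $\sum_i\norm{P_{U_i}x}^2\leq\kappa\norm x^2$ for all $x\in U^\perp$. By Pythagoras' theorem, this is \eqref{regular} on $U^\perp$. Both sides of \eqref{regular} are invariant under translations by vectors of $U$.
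\end{proof}

The Laplacian of the complete graph is $\Lap(K_n)=n\Id-\mathbf 1\mathbf 1^T$, where $\mathbf 1=(1,\ldots,1)$. Multiplying its diagonal by $c$ gives the \emph{shifted Laplacian}
\[L:=\kappa\Id-\mathbf 1\mathbf 1^T.\]
Matrices act on tuples of vectors blockwise. For $\bm y$ in $\E^n$ or in $\R^n$, we write
\[Q(\bm y):=\langle L\bm y,\bm y\rangle=\kappa\sum_{i=1}^n\norm{y_i}^2-\Bigl\|\sum_{i=1}^ny_i\Bigr\|^2.\]
The form $Q$ is indefinite, as $Q(e_i)=\kappa-1>0>Q(\mathbf 1)$. Regularity makes it nonnegative at the points where we will need it.

\begin{lemma}\label{positive}
Let $C_1,\ldots,C_n$ be $c$-regular. Let $\lambda_1,\ldots,\lambda_N\geq0$, not all zero, and let $x^1,\ldots,x^N\in\E$ satisfy $x^t\in C_{[t]}$ whenever $\lambda_t>0$. Set
\[p:=P_C\biggl(\frac{\sum_t\lambda_tx^t}{\sum_t\lambda_t}\biggr)\quad\text{and}\quad y_i:=\sum_{t\,:\,[t]=i}\lambda_t(x^t-p).\]
Then $Q(\bm y)\geq0$.
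\end{lemma}

\begin{proof}
By the choice of $p$, the vector $a:=\sum_iy_i$ is normal to $C$ at $p$, so $d_C(p+\varepsilon a)=\varepsilon\norm a$ for all $\varepsilon>0$. If $\varepsilon$ is small, then $p+\varepsilon\kappa y_i\in C_i$ for all $i$, by convexity. Applying \eqref{regular} at $p+\varepsilon a$ and dividing by $\varepsilon^2$, we get
\[(n-\kappa)\norm a^2\leq\sum_{i=1}^n\norm{a-\kappa y_i}^2=(n-2\kappa)\norm a^2+\kappa^2\sum_{i=1}^n\norm{y_i}^2,\]
which reads $\kappa Q(\bm y)\geq0$.
\end{proof}

The number $\gamma$ enters as the ratio of a geometric progression on which $Q$ vanishes.

\begin{lemma}\label{root}
Equation \eqref{gamma} has exactly one root $\gamma=e^{-\alpha}$ in $(0,1)$, and
\begin{equation}\label{kappa}
  \kappa=\frac{\tanh(n\alpha/2)}{\tanh(\alpha/2)}=\frac{\bigl(\sum_{j=0}^{n-1}\gamma^j\bigr)^2}{\sum_{j=0}^{n-1}\gamma^{2j}}.
\end{equation}
In particular, $Q(1,\gamma,\ldots,\gamma^{n-1})=0$.
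\end{lemma}

\begin{proof}
In terms of $\alpha>0$, equation \eqref{gamma} becomes
\[(n-1)c=\sum_{j=1}^{n-1}\frac{\cosh((n/2-j)\alpha)}{\cosh(n\alpha/2)}.\]
Each term decreases strictly from $1$ to $0$, so there is a unique solution. Summing the geometric progression in \eqref{gamma} gives $\kappa=\frac{(1+\gamma)(1-\gamma^n)}{(1-\gamma)(1+\gamma^n)}$, which equals both expressions in \eqref{kappa}.
\end{proof}

\section{An accelerated complete-graph algorithm}\label{sec:alg}

Given $\lambda=(\lambda_1,\ldots,\lambda_N)\in\R^N_+$, we define
\begin{equation}\label{xi}
  \xi^t:=\sum_{s=1}^t\lambda_se_{[s]}\in\R^n\quad\text{and}\quad m_t:=1-Q(\xi^t),\qquad t=0,\ldots,N.
\end{equation}
Thus $m_0=1$ and
\begin{equation}\label{mrec}
  m_t=m_{t-1}-2\lambda_t(L\xi^{t-1})_{[t]}-(\kappa-1)\lambda_t^2.
\end{equation}

\begin{definition}\label{schedule}
A vector $\lambda\in\R^N_+$ is a \emph{schedule} if $m_t\geq0$ for all $t\leq N$. We denote by $\Gamma_N$ the largest value of $m_N$ over all schedules.
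\end{definition}

By \eqref{mrec} and induction, the schedules form a compact set, which contains $0$. Hence $\Gamma_N$ is well defined, $\Gamma_N\geq1$, and it depends only on $n$, $c$ and $N$. The proof of Lemma~\ref{weights} shows that it is the value of a convex program in $N$ scalar variables.

Every schedule defines an algorithm. Let
\begin{equation}\label{beta}
  \beta_t:=m_{t-1}-\lambda_t(L\xi^{t-1})_{[t]}=\tfrac12\bigl(m_{t-1}+m_t+(\kappa-1)\lambda_t^2\bigr),
\end{equation}
which is positive if $\lambda_t>0$. For $\xi\in\R^n$ and $x\in\E$, write $\xi\otimes x:=(\xi_1x,\ldots,\xi_nx)$. Starting from $x^0\in\E$ and $\bm v^0=0\in\E^n$, we compute, for $t=1,\ldots,N$,
\begin{equation}\label{alg}
\left\{\begin{aligned}
  z^t&=\beta_t^{-1}\bigl(m_{t-1}x^{t-1}-\lambda_t(L\bm v^{t-1})_{[t]}\bigr),\\
  x^t&=P_{C_{[t]}}(z^t),\\
  \bm v^t&=\bm v^{t-1}+\lambda_t\,e_{[t]}\otimes x^t.
\end{aligned}\right.
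\end{equation}
If $\lambda_t=0$, the step is skipped: $x^t=x^{t-1}$ and $\bm v^t=\bm v^{t-1}$. By \eqref{beta}, the point $z^t$ is an affine combination of $x^0,\ldots,x^{t-1}$.

\begin{proposition}\label{upper}
Let $C_1,\ldots,C_n$ be $c$-regular and let $\lambda$ be a schedule. Let $p$ be the point given by Lemma~\ref{positive} for the iterates of \eqref{alg}, or $p:=P_Cx^0$ if $\lambda=0$. Then
\[m_N\norm{x^N-p}^2\leq\norm{x^0-p}^2.\]
If the sets are affine subspaces, then $p=P_Cx^0$.
\end{proposition}

\begin{proof}
The case $\lambda=0$ is trivial. For $x\in C$, consider
\[V_t:=Q(\bm v^t-\xi^t\otimes x)+m_t\norm{x^t-x}^2.\]
We claim that $V_t\leq V_{t-1}$. We may assume that $\lambda_t>0$. Put $\bm y:=\bm v^{t-1}-\xi^{t-1}\otimes x$, $a:=x^t-x$ and $a':=x^{t-1}-x$. By \eqref{beta} and \eqref{alg},
\[\lambda_t(L\bm y)_{[t]}=m_{t-1}a'-\beta_t(z^t-x).\]
Since $\bm v^t-\xi^t\otimes x=\bm y+\lambda_te_{[t]}\otimes a$, it follows that
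\begin{align*}
V_t&=Q(\bm y)+2\lambda_t\langle(L\bm y)_{[t]},a\rangle+\bigl((\kappa-1)\lambda_t^2+m_t\bigr)\norm a^2\\
&=Q(\bm y)+2\langle m_{t-1}a'-\beta_t(z^t-x),a\rangle+(2\beta_t-m_{t-1})\norm a^2\\
&=V_{t-1}-m_{t-1}\norm{x^t-x^{t-1}}^2-2\beta_t\langle z^t-x^t,x^t-x\rangle.
\end{align*}
The last inner product is nonnegative because $x^t=P_{C_{[t]}}(z^t)$ and $x\in C_{[t]}$. This proves the claim, so $V_N\leq V_0=\norm{x^0-x}^2$. For $x=p$, the first term of $V_N$ is nonnegative by Lemma~\ref{positive}, and the inequality follows.

If the sets are affine subspaces, then $P_C$ is an affine map and $P_CP_{C_i}=P_C$. As $z^t$ is an affine combination of earlier iterates, induction gives $P_Cx^t=P_Cx^0$ for all $t$. Hence $p=P_Cx^0$.
\end{proof}

Next we exhibit an explicit choice of $\lambda$ that does not depend on $N$. Let $s_t:=\sinh(\alpha t)$ for $t\geq0$ and $s_t:=0$ for $t<0$, and set
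\begin{equation}\label{explicit}
  \lambda_t:=\frac{s_t-s_{t-n}}{\sqrt q},\quad\text{where}\quad q:=\frac12\biggl(\frac{\sinh^2(n\alpha/2)}{\sinh^2(\alpha/2)}-n\kappa\biggr).
\end{equation}

\begin{lemma}\label{sinh}
It holds that $q>0$. The sequence \eqref{explicit} satisfies $m_t\geq0$ for all $t$ and $m_t=0$ for $t\geq n-1$. Moreover,
\begin{equation}\label{growth}
  \frac{(\kappa-1)\lambda_t^2}{4}\geq\frac{3}{n+1}\cosh^2\bigl(\alpha(t-n/2)\bigr)\quad\text{for all }t\geq n.
\end{equation}
\end{lemma}

\begin{proof}
Let $q_t:=Q(s_{t-n+1},\ldots,s_t)$. If $t\geq n-1$, the argument of $Q$ is $(a^+-a^-)/2$, where $a^\pm:=(e^{\pm\alpha j})_{j=t-n+1}^t$. Lemma~\ref{root} gives $Q(a^\pm)=0$, so $q_t=-\frac12\langle La^+,a^-\rangle=q$. For $1\leq t\leq n$, we have
\[q_t-q_{t-1}=s_t^2(\kappa-1-2r_t),\quad\text{with}\quad r_t:=\sum_{j=1}^{t-1}\frac{s_{t-j}}{s_t}.\]
Each quotient $s_{t-j}/s_t=\cosh(\alpha j)-\sinh(\alpha j)\coth(\alpha t)$ is positive and increases with $t>j$, so $r_t$ is increasing. From $q_n=q_{n-1}$ we get $2r_n=\kappa-1$. Therefore $0=q_0<q_1\leq\cdots\leq q_{n-1}=q$. The entries of $\sqrt q\,\xi^t$ are $s_{t-n+1},\ldots,s_t$ in some order, so $m_t=1-q_t/q$. This proves the first assertions.

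For $t\geq n$, we have $s_t-s_{t-n}=2\sinh(n\alpha/2)\cosh(\alpha(t-n/2))$. It thus suffices to show that $K:=(\kappa-1)\sinh^2(n\alpha/2)/q$ is at least $3/(n+1)$. Writing $\tau:=\alpha/2$, we deduce from \eqref{kappa} that
\[\kappa-1=\frac{\sinh((n-1)\tau)}{\cosh(n\tau)\sinh\tau}\quad\text{and}\quad q=\frac{\sinh(n\tau)\,(s_n-ns_1)}{4\cosh(n\tau)\sinh^2\tau}.\]
Hence, with $F(j):=s_j-js_1$,
\[K=\frac{4\sinh((n-1)\tau)\sinh(n\tau)\sinh\tau}{s_n-ns_1}=\frac{s_n-s_{n-1}-s_1}{s_n-ns_1}=1-\frac{F(n-1)}{F(n)}.\]
The power series of $\sinh$ gives
\[F(j)=(j^3-j)\sum_{k\geq3\text{ odd}}(1+j^2+\cdots+j^{k-3})\frac{\alpha^k}{k!},\]
and the sum increases with $j$. Thus $F(n-1)/F(n)\leq(n-2)/(n+1)$, as required.
\end{proof}

\begin{theorem}\label{anytime}
Let $C_1,\ldots,C_n$ be $c$-regular and let $(x^t)$ be generated by \eqref{alg} with \eqref{explicit}.
\begin{enumerate}
  \item If the sets are affine subspaces, then, for all $t\geq n$,
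  \[\norm{x^t-P_Cx^0}\leq\varepsilon_t\,d_C(x^0),\quad\text{where}\quad\varepsilon_t:=\frac{\sqrt{(n+1)/3}}{\cosh\bigl(\alpha(t-n/2)\bigr)}.\]
  \item In general, $d_C(x^t)\leq M\gamma^td_C(x^0)$ for all $t$, where $M$ depends only on $n$ and $c$. Furthermore, $\norm{x^t-x^\star}=O(t\gamma^t)$ for some $x^\star\in C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t\geq n$. As $m_{t-1}=0$, the point $z^t=(L\bm v^{t-1})_{[t]}/(L\xi^{t-1})_{[t]}$ does not depend on $\lambda_t$. As also $m_t=0$, equation \eqref{mrec} gives
\begin{equation}\label{reflection}
  (L\xi^{t-1})_{[t]}=-(\kappa-1)\lambda_t/2.
\end{equation}
Consequently, $(\lambda_1,\ldots,\lambda_{t-1},\lambda_t/2)$ is a schedule that generates the same points $x^1,\ldots,x^t$, and its last value of $m$ is $(\kappa-1)\lambda_t^2/4$. Let $\tilde x^t$ be the mean of $x^1,\ldots,x^t$ weighted by this schedule, and let $p^t:=P_C\tilde x^t$. Proposition~\ref{upper} and \eqref{growth} yield
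\begin{equation}\label{pt}
  \norm{x^t-p^t}\leq\varepsilon_t\norm{x^0-p^t}.
\end{equation}
In the affine case $p^t=P_Cx^0$, which proves (i).

To prove (ii), we must bound $p^t$. By \eqref{reflection}, the vector $\tilde\xi:=\xi^{t-1}+\frac12\lambda_te_{[t]}$ satisfies $(L\tilde\xi)_{[t]}=0$, that is, $\sum_i\tilde\xi_i=\kappa\tilde\xi_{[t]}\geq\kappa\lambda_t/2$. So the weight of $x^t$ in $\tilde x^t$ is at most $1/\kappa$. Let $p^0:=P_Cx^0$, $R:=d_C(x^0)$ and
\[D_t:=R+\max_{0\leq s\leq t}\norm{x^s-p^0},\qquad E_t:=(1-\kappa^{-1})D_{t-1}+\kappa^{-1}D_t\in[D_{t-1},D_t].\]
Since $P_C$ is nonexpansive, $\norm{x^0-p^t}\leq R+\norm{p^t-p^0}\leq R+\norm{\tilde x^t-p^0}\leq E_t$. Then \eqref{pt} gives $R+\norm{x^t-p^0}\leq E_t+\varepsilon_tD_t$. Hence $D_t\leq E_t+\varepsilon_tD_t$, or equivalently,
\[\Bigl(1-\frac{\kappa\,\varepsilon_t}{\kappa-1}\Bigr)D_t\leq D_{t-1}.\]
The sequence $(\varepsilon_t)$ is summable, so $\sup_tD_t\leq M_1D_{t_0}$ for some $t_0$ and $M_1$ depending only on $n$ and $c$. Each $z^t$ is an affine combination of earlier iterates with coefficients determined by $n$, $c$ and $t$, and the projectors are nonexpansive and fix $p^0$. Thus $D_{t_0}\leq M_2R$, with $M_2$ depending only on $n$ and $c$. The bound on $d_C(x^t)$ now follows from $d_C(x^t)\leq\norm{x^t-p^t}\leq\varepsilon_tD_t$ for $t\geq n$, and from $d_C(x^t)\leq D_t$ for $t<n$.

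Finally, $\lambda_s\gamma^s$ lies between two positive constants, so the convexity of $d_C$ gives $d_C(\tilde x^t)=O(t\gamma^t)$. Let $\bar x^t$ be the mean of $x^1,\ldots,x^t$ with weights $\lambda_1,\ldots,\lambda_t$. Then
\[(1-\kappa^{-1})\norm{x^t-\bar x^{t-1}}\leq\norm{x^t-\tilde x^t}\leq\norm{x^t-p^t}+d_C(\tilde x^t)=O(t\gamma^t).\]
Since $\norm{\bar x^t-\bar x^{t-1}}\leq\norm{x^t-\bar x^{t-1}}$, the sequences $(\bar x^t)$ and $(x^t)$ converge to the same point of $C$ with error $O(t\gamma^t)$.
\end{proof}

\begin{remark}\label{link}
For $t\geq n$, in the variables $\bm w^t:=-2L\bm v^t$, the algorithm of Theorem~\ref{anytime} is simply
\[x^t=P_{C_{[t]}}\biggl(\frac{w^{t-1}_{[t]}}{(n-1)c\,\lambda_t}\biggr),\qquad\bm w^t=\bm w^{t-1}-2\lambda_t(Le_{[t]})\otimes x^t,\]
with $\lambda_t$ proportional to $\cosh(\alpha(t-n/2))$. If one puts $c=1$ and $\lambda_t=1$ in these formulas, then $n$ consecutive steps form one iteration of the complete algorithm \eqref{T} with relaxation parameter $\theta=2$ and $\bm w=Z\bm u$. For subspaces, this iteration is the isometry $2\mathcal T-\Id$ of~\cite{source}. The proof of Proposition~\ref{upper} uses the analogue of that isometry property for the indefinite form $Q$.
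\end{remark}

\section{Optimality among all deterministic projection methods}\label{sec:lower}

A \emph{deterministic method with $N$ projections} knows $n$, $c$, a point $x^0\in\E$ and a radius $R>0$. At each time $t=1,\ldots,N$, it chooses an index $i_t$ and a point $z^t\in\E$, and receives $P_{C_{i_t}}(z^t)$. It then outputs a point $\hat x\in\E$. The indices, the points and the output are arbitrary functions of the previous answers.

Our hard instances consist of step functions in a weighted space. We call a vector of weights $\mu\in\R^N_+$ \emph{admissible} if, with the notation of \eqref{xi},
\begin{equation}\label{admissible}
  \sum_{t=1}^N\mu_tQ(\xi^t)\geq0\quad\text{for all }\lambda\in\R_+^N.
\end{equation}
The admissible weights form a convex cone. The next lemma relates them to schedules by duality. The change of variables in its proof is a standard device for quadratic programs with nonpositive off-diagonal entries (cf.~\cite{KK}).

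\begin{lemma}\label{weights}
The following assertions hold:
\begin{enumerate}
  \item There is an admissible $\mu$ with positive entries and $\mu_N/\sum_t\mu_t=\gamma^{2(N-1)}$.
  \item For every $\delta<1/\Gamma_N$, there is an admissible $\mu$ with positive entries and $\mu_N/\sum_t\mu_t>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\lambda\in\R_+^N$, let $\lambda_t:=0$ for $t>N$. Put $u_t:=\xi^t_{[t]}$ for $t\geq1$ and $u_t:=0$ for $t\leq0$. Then $\lambda_t=u_t-u_{t-n}$, and the entries of $\xi^t$ are $u_{t-n+1},\ldots,u_t$ in some order.

(i) Take $\mu_t:=(1-\gamma^2)\gamma^{2t}$ for $t<N$ and $\mu_N:=\gamma^{2N}$, whose sum is $\gamma^2$. Since $\xi^t=\xi^N$ for $t\geq N$, the sum in \eqref{admissible} equals $(1-\gamma^2)\sum_{t\geq1}\gamma^{2t}Q(\xi^t)$. Let $j$ run over $0,\ldots,n-1$. By the Cauchy--Schwarz inequality and \eqref{kappa},
\begin{align*}
\sum_{t\geq1}\gamma^{2t}\Bigl(\sum_ju_{t-j}\Bigr)^2&\leq\Bigl(\sum_j\gamma^j\Bigr)\sum_{t\geq1}\sum_j\gamma^{2t-j}u_{t-j}^2=\Bigl(\sum_j\gamma^j\Bigr)^2\sum_{s\geq1}\gamma^{2s}u_s^2\\
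&=\kappa\Bigl(\sum_j\gamma^{2j}\Bigr)\sum_{s\geq1}\gamma^{2s}u_s^2=\kappa\sum_{t\geq1}\gamma^{2t}\sum_ju_{t-j}^2.
\end{align*}
This is \eqref{admissible}.

(ii) In the variables $\eta_t:=u_t^2$, the orthant $\lambda\in\R^N_+$ becomes the convex cone given by $\eta_t\geq\eta_{t-n}$ for $t=1,\ldots,N$. On this cone, the function
\[m_t=1-(\kappa-1)\sum_{t-n<s\leq t}\eta_s+2\sum_{t-n<s<s'\leq t}\sqrt{\eta_s\eta_{s'}}\]
is concave. Thus $\Gamma_N$ is the value of the convex program of maximizing $m_N$ subject to $m_1,\ldots,m_{N-1}\geq0$, and $\eta=0$ is a Slater point. Let $\mu_1,\ldots,\mu_{N-1}\geq0$ be Lagrange multipliers and $\mu_N:=1$. Then
\[\sum_{t=1}^N\mu_t\bigl(1-Q(\xi^t)\bigr)\leq\Gamma_N\quad\text{for all }\lambda\in\R^N_+.\]
Taking $\lambda=0$ gives $\sum_t\mu_t\leq\Gamma_N$, and scaling $\lambda$ shows that $\mu$ is admissible. To make the entries positive, add a small multiple of the weights in (i).
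\end{proof}

The following lemma is what allows us to handle adaptive orders: among all orders, the cyclic one produces the least regular subspaces. Inequality \eqref{monge} below is a variant of the quadrangle inequality of scalar quantization~\cite{Wu}.

\begin{lemma}\label{order}
Let $\mu$ be admissible with positive entries, and equip $\R^N$ with the inner product $\langle f,g\rangle:=\sum_t\mu_tf_tg_t$. Let $h^t\in\R^N$ be the indicator vector of $\{t,\ldots,N\}$. Then, for any indices $i_1,\ldots,i_N\in\{1,\ldots,n\}$, the subspaces $U_i:=\spa\{h^t\mid i_t=i\}$ satisfy
\begin{equation}\label{frame}
  \sum_{i=1}^n\norm{P_{U_i}f}^2\leq\kappa\norm f^2\quad\text{for all }f\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to monotone vectors.} The vector $P_{U_i}f$ vanishes before the first occurrence of $i$. On each interval that starts at an occurrence of $i$ and stops just before the next one (or at $N$), it equals the weighted mean of $f$ on that interval. Hence $P_{U_i}$ maps the cone
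\[\mathcal K:=\{f\mid0\leq f_1\leq\cdots\leq f_N\}\]
into itself. This cone is generated by the basis $h^1,\ldots,h^N$, so $\sum_iP_{U_i}$ has a nonnegative matrix in that basis. By the Perron--Frobenius theorem, the largest eigenvalue of this positive semidefinite map has an eigenvector in $\mathcal K$. It is therefore enough to prove \eqref{frame} for $f\in\mathcal K$.

\emph{Step 2: reduction to the cyclic order.} Fix $f\in\mathcal K$. For integers $a<b$, let $e(a,b)$ be the minimum of
\[\sum_{a\leq t<b,\ 1\leq t\leq N}\mu_t(f_t-r)^2\]
over $r\in\R$ if $a\geq1$, and its value at $r=0$ if $a\leq0$. Extend the indices by $i_{j-n}=i_{N+j}=j$ for $j=1,\ldots,n$, and let $\pi(a)$ be the first time after $a$ at which the index $i_a$ occurs. Then $\pi$ is a bijection from $\{1-n,\ldots,N\}$ onto $\{1,\ldots,N+n\}$ with $\pi(a)>a$, and
\begin{equation}\label{cost}
  n\norm f^2-\sum_{i=1}^n\norm{P_{U_i}f}^2=\sum_{i=1}^n\norm{f-P_{U_i}f}^2=\sum_{a=1-n}^Ne(a,\pi(a)).
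\end{equation}
We claim that
\begin{equation}\label{monge}
  e(a,b')+e(a',b)\leq e(a,b)+e(a',b')\quad\text{whenever }a<a'<b'<b\text{ and }a'\leq N.
\end{equation}
Let $r,r'\geq0$ be the constants that realize $e(a,b)$ and $e(a',b')$, respectively. If $r'\geq r$, use $r$ on $[a,b')$ and $r'$ on $[a',b)$. Only the terms with $b'\leq t<b$ change, and they do not increase because $f_t\geq r'\geq r$ there. If $r'<r$, then $r>0$, so $a\geq1$ and both constants are unconstrained. In this case use $r'$ on $[a,b')$ and $r$ on $[a',b)$. Only the terms with $a\leq t<a'$ change, and there $f_t\leq r'<r$. This proves \eqref{monge}.

Now, if $a<a'$ and $\pi(a)>\pi(a')$, exchange these two values of $\pi$. The new bijection still maps each point to a larger one and has fewer inversions. By \eqref{monge}, the last sum in \eqref{cost} does not increase. After finitely many exchanges we reach the increasing bijection $a\mapsto a+n$, whose sum is that of the cyclic order $i_t=[t]$. By \eqref{cost}, it suffices to prove \eqref{frame} for this order.

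\emph{Step 3: the cyclic order.} Let $g^i:=P_{U_i}f\in U_i\cap\mathcal K$. We can write $g^i=\sum_{t:[t]=i}\lambda_th^t$ for some $\lambda\in\R_+^N$, and then $(g^1_t,\ldots,g^n_t)=\xi^t$. Thus \eqref{admissible} says that $\norm{\sum_ig^i}^2\leq\kappa\sum_i\norm{g^i}^2$. Consequently,
\[\sum_i\norm{g^i}^2=\Bigl\langle f,\sum_ig^i\Bigr\rangle\leq\sqrt\kappa\,\norm f\Bigl(\sum_i\norm{g^i}^2\Bigr)^{1/2},\]
which gives \eqref{frame}.
\end{proof}

We embed these subspaces in $\E$ with the resisting oracle technique of Nemirovski and Yudin~\cite{NY}. As in~\cite{WS}, the instance is adapted to the order in which the method accesses the sets.

\begin{proposition}\label{lower}
Let $\mu$ be admissible with positive entries and let $\dim\E\geq2N+1$. For every deterministic method with $N$ projections, there are $c$-regular affine subspaces with $C=\{x^\star\}$ and $\norm{x^0-x^\star}=R$ on which the output satisfies
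\[\norm{\hat x-x^\star}^2\geq R^2\frac{\mu_N}{\sum_t\mu_t}.\]
\end{proposition}

\begin{proof}
We may assume that $x^0=0$ and $\sum_t\mu_t=R^2$. While running the method, we construct orthonormal vectors $b_1,\ldots,b_N$. Write $h^t:=\sum_{s\geq t}\sqrt{\mu_s}\,b_s$, and note that, for $s\leq t$, the difference $h^s-h^t$ involves only $b_1,\ldots,b_{t-1}$. We answer the query $(i_t,z^t)$ with $P_{Y_t}(z^t)$, where
\[Y_t:=(h^1-h^t)+\spa\{h^s-h^t\mid s<t,\ i_s=i_t\}\subseteq\spa\{b_1,\ldots,b_{t-1}\}.\]
After that, we choose a unit vector $b_t$ orthogonal to $b_1,\ldots,b_{t-1}$ and to $z^1,\ldots,z^t$. When $t=N$, the output is already determined, and we also require $b_N\perp\hat x$. These are at most $2N$ conditions, so the choice is possible.

Now define $x^\star:=h^1$ and
\[C_i:=x^\star+\spa\{h^t\mid i_t=i\},\qquad i=1,\ldots,n.\]
For each $t$, we have $C_{i_t}=Y_t+\spa\{h^s\mid s\geq t,\ i_s=i_t\}$. The second summand is a linear subspace of $\spa\{b_t,\ldots,b_N\}$, so it is orthogonal to $Y_t$ and to $z^t$. Hence $P_{C_{i_t}}(z^t)=P_{Y_t}(z^t)$, and the run above is the true run of the method on these sets.

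The map $f\mapsto\sum_t\sqrt{\mu_t}f_tb_t$ is an isometry that sends the subspaces of Lemma~\ref{order} onto the direction spaces of the sets $C_i$. Therefore, \eqref{frame} gives $\sum_id_{C_i}(x)^2\geq(n-\kappa)\norm{x-x^\star}^2$ for all $x\in\E$. Thus $C=\{x^\star\}$ and the sets are $c$-regular. Finally, $\norm{x^\star}=R$ and $\norm{\hat x-x^\star}\geq|\langle\hat x-x^\star,b_N\rangle|=\sqrt{\mu_N}$.
\end{proof}

We can now state the main result. The \emph{minimax error} of a class of instances is the infimum, over all deterministic methods with $N$ projections, of the supremum of $d_C(\hat x)$ over the class.

\begin{theorem}\label{main}
Let $n\geq2$, $c\in(0,1)$, $N\geq1$ and $\dim\E\geq2N+1$. Consider the following classes of instances of \eqref{problem}:
\begin{enumerate}[label=(\alph*)]
  \item affine subspaces with Friedrichs number at most $c$ and $d_C(x^0)\leq R$;
  \item $c$-regular convex sets such that $C$ lies in the closed ball with center $x^0$ and radius $R$;
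  \item $c$-regular convex sets with $d_C(x^0)\leq R$.
\end{enumerate}
The minimax error of each of the classes (a) and (b) is exactly $R/\sqrt{\Gamma_N}$. It is attained by \eqref{alg} with a schedule such that $m_N=\Gamma_N$, and
\begin{equation}\label{sandwich}
  \gamma^{N-1}\leq\frac1{\sqrt{\Gamma_N}}\leq2\sqrt{\frac{n+1}3}\;\gamma^{N-n/2}\quad\text{for all }N\geq n.
\end{equation}
The minimax error of the class (c) lies between $R\gamma^{N-1}$ and $MR\gamma^N$, with $M$ as in Theorem~\ref{anytime}. In particular, for all three classes, the optimal dimension-free linear rate per projection is the root $\gamma$ of \eqref{gamma}, and the algorithm of Theorem~\ref{anytime} attains it.
\end{theorem}

\begin{proof}
By Lemma~\ref{equiv}, the instances in (a) are $c$-regular. In both (a) and (b), the point $p$ of Proposition~\ref{upper} satisfies $\norm{x^0-p}\leq R$, so a schedule with $m_N=\Gamma_N$ gives $d_C(x^N)\leq R/\sqrt{\Gamma_N}$.

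The instances of Proposition~\ref{lower} belong to all three classes. Together with Lemma~\ref{weights}, this shows that each minimax error is at least $R/\sqrt{\Gamma_N}$ and at least $R\gamma^{N-1}$. We obtain the exact value for (a) and (b), and all the lower bounds. The remaining upper bounds follow from Theorem~\ref{anytime}, since $\cosh(\alpha(N-n/2))\geq\frac12\gamma^{-(N-n/2)}$.
\end{proof}

\begin{remark}
By Theorem~\ref{main}, choosing the order adaptively or storing more vectors than \eqref{alg} does brings no gain in the worst case. The upper bounds hold in every dimension. The lower bound needs a dimension that grows with $N$, because conjugate gradients solve the affine problem in finitely many steps. Our algorithm requires a valid bound $c$, and we make no claim about randomized methods.
\end{remark}

\section{The rate of the complete algorithm}\label{sec:complete}

Let $U_1,\ldots,U_n$ be linear subspaces and let $Z\in\R^{n\times(n-1)}$ satisfy $ZZ^T=\Lap(K_n)$. The complete algorithm iterates $\mathcal T_\theta:=\theta\mathcal T+(1-\theta)\Id$ on $\E^{n-1}$, where
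\begin{equation}\label{T}
  \mathcal T\bm u:=\bm u-Z^T\bm x,\qquad x_j:=P_{U_j}\biggl(\frac{(Z\bm u)_j+2\sum_{h<j}x_h}{n-1}\biggr),\quad j=1,\ldots,n.
\end{equation}
We use the following facts from~\cite[Theorems~2.8 and~3.2]{source}. The map $2\mathcal T-\Id$ is an isometry. If $\mathcal T\neq\Id$ and $\rho$ is the largest modulus of a complex eigenvalue of $\mathcal T$ other than $1$, then, for $\theta\in(0,2)$, the iterates of $\mathcal T_\theta$ converge with optimal linear rate $\sqrt{\theta(2-\theta)\rho^2+(1-\theta)^2}$. It remains to determine $\rho$. To this end, let
\[\bar p_k:=\min\Bigl\{\frac\kappa n,\ \max\Bigl\{1-\frac{k\kappa}n,0\Bigr\}\Bigr\},\qquad k=0,\ldots,n-1.\]
This is the probability vector that fills its first entries up to the level $\kappa/n$.

\begin{theorem}\label{complete}
Over all Euclidean spaces and all $n$ linear subspaces with trivial intersection and Friedrichs number at most $c$, the largest value of $\rho$ is $\cos\psi_\star$, where $\psi_\star$ is the smallest solution in $(0,\pi/2]$ of
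\begin{equation}\label{psi}
  n\cot\psi=\sum_{k=0}^{n-1}\bar p_k\cot\frac{\psi+k\pi}n.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi(\psi)$ be the right-hand side of \eqref{psi} minus its left-hand side. The cotangents decrease with $k$, so $\bar p$ maximizes the sum among all probability vectors with entries at most $\kappa/n$. Comparing with the uniform vector gives $\Phi(\pi/2)\geq0$. Since $\bar p_0<1$, we have $\Phi(\psi)\to-\infty$ as $\psi\to0$. Hence $\psi_\star$ exists, and $\Phi<0$ on $(0,\psi_\star)$.

We work with complexifications. Let $\mathcal U:=\prod_jU_j$, and let $B$ be the matrix with $n-1$ on the diagonal, $-2$ below it and $0$ above it. The vector $\bm x$ in \eqref{T} is characterized by $\bm x\in\mathcal U$ and $P_{\mathcal U}(B\bm x-Z\bm u)=0$. Moreover, $Z^T$ is injective on $\mathcal U$ because the intersection is trivial. Therefore, $\nu\neq1$ is an eigenvalue of $\mathcal T$, with eigenvector $Z^T\bm x/(1-\nu)$, if and only if
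\[P_{\mathcal U}\bigl((1-\nu)B-\Lap(K_n)\bigr)\bm x=0\quad\text{for some }\bm x\in\mathcal U\setminus\{0\}.\]
As $2\mathcal T-\Id$ is an isometry, up to conjugation any such eigenvalue has the form $\nu=e^{\iu\psi}\cos\psi$ with $\psi\in(0,\pi/2]$. For this $\nu$, the matrix above equals $-e^{\iu\psi}H$, where $H$ is the Hermitian matrix with $(n-1)\cos\psi$ on the diagonal, $-e^{\iu\psi}$ below it and $-e^{-\iu\psi}$ above it. Put $\omega_k:=2(\psi+k\pi)/n$. Since $e^{\iu n\omega_k}=e^{2\iu\psi}$, the vectors $(e^{\iu j\omega_k})_{j=1}^n$, for $k=0,\ldots,n-1$, form an orthogonal basis of eigenvectors of $H$, with eigenvalues
\[\sigma_k=(n-1)\cos\psi-e^{\iu\psi}\sum_{d=1}^{n-1}e^{-\iu d\omega_k}=n\cos\psi-\sin\psi\,\cot\frac{\psi+k\pi}n.\]

Suppose that $P_{\mathcal U}H\bm x=0$ for a unit vector $\bm x\in\mathcal U$, and let $p_k:=\frac1n\norm{\sum_je^{-\iu j\omega_k}x_j}^2$. Parseval's identity gives $\sum_kp_k=1$ and $\sum_kp_k\sigma_k=\langle H\bm x,\bm x\rangle=0$. Applying \eqref{friedrichs} to real and imaginary parts, we get $p_k\leq\kappa/n$. The extremal property of $\bar p$ then implies $\Phi(\psi)\geq0$, so $\psi\geq\psi_\star$. This proves that $\rho\leq\cos\psi_\star$.

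For the converse, take $\psi=\psi_\star$, regard $\C^n$ as a real Euclidean space, and let
\[x_j:=\bigl(\sqrt{\bar p_k}\,e^{\iu j\omega_k}\bigr)_{k=0}^{n-1},\qquad U_j:=\C x_j.\]
Then $\sum_jP_{U_j}=n\Diag(\bar p)$ has norm $\kappa<n$, so the intersection is trivial and the Friedrichs number is $c$. For each $j$, the complex inner product of $(H\bm x)_j$ and $x_j$ is $\sum_k\bar p_k\sigma_k=0$. Thus $P_{\mathcal U}H\bm x=0$, and $e^{\iu\psi_\star}\cos\psi_\star$ is an eigenvalue of the $\C$-linear map $\mathcal T$. It is then also a complex eigenvalue of $\mathcal T$ regarded as a real map.
\end{proof}

We finish by comparing the rates in some particular cases.

\begin{example}[Two subspaces]
For $n=2$, equation \eqref{gamma} is $c(1+\gamma^2)=2\gamma$, so $\gamma^2$ is the rate \eqref{young}. The estimate in Theorem~\ref{anytime}(i) becomes the Chebyshev bound $1/\cosh(\alpha(t-1))$, with $\cosh\alpha=1/c$. Equation \eqref{psi} gives $\cos\psi_\star=c$, the Douglas--Rachford rate of~\cite{cosineDR}.
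\end{example}

\begin{example}[Three subspaces]
For $n=3$, equation \eqref{gamma} reduces to $\gamma+1/\gamma=1+1/c$, whence
\[\gamma=\frac{1+c-\sqrt{(1-c)(1+3c)}}{2c}.\]
If $c=0.99$, the optimal rate per cycle of three projections is $\gamma^3\approx0.740$. The worst-case rate of the complete algorithm with its best relaxation parameter is $\cos\psi_\star\approx0.989$.
\end{example}

\begin{example}[Small angles]
Fix $n$ and let $c\to1$. Expanding \eqref{kappa} and \eqref{psi}, we find the following exponents per cycle of $n$ projections:
\[-\log\gamma^n\sim\sqrt{\frac{12n(1-c)}{n+1}}\qquad\text{and}\qquad-\log\cos\psi_\star\sim\frac{3n(1-c)}{2(n+1)}.\]
Hence, in the worst case, the complete algorithm needs on the order of $(1-c)^{-1}$ cycles for each additional digit of accuracy. Its modification \eqref{alg} needs on the order of $(1-c)^{-1/2}$ cycles, with a constant that no deterministic projection method can improve.
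\end{example}

\end{document}
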